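\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\im}{\operatorname{Im}}

\title{Interior Detection and Denoising under Unknown Isotropic Noise and Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Let $\M\subset\R^d$, $d\geq2$, be a compact $C^2$ manifold, either without boundary or of full dimension, carrying a positive and regular density. With probability $w$ an observation is a point of $\M$ plus independent noise, and otherwise it is clutter. The laws of the noise and of the clutter are invariant under rotations about the origin, and are otherwise unknown, as is $w$. We assume that $\M$ is in general position, an explicit condition which holds in codimension at least two whenever $0\notin\M$, and which excludes spheres and rings.

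In the first part we prove that $\M$ is identifiable. On classes with bounded geometric and noise constants, $n$ independent observations decide whether its interior is empty with error probability $Ce^{-cnw^2}$, and the order $nw^2$ is optimal. In the second part, for fixed $w$, a single estimator recovers $\partial\M$ in Hausdorff distance at the minimax rate $(\log\log n/\log n)^2$, and at a polynomial rate when the characteristic function of the noise decays only polynomially. The upper bounds extend to almost independent samples.

\section{Introduction}

Much of geometric inference starts from the belief that the data lie near a set of lower dimension. For a manifold $\M\subset\R^d$, having lower dimension means having empty interior, and Aaron, Cholaquidis \& Cuevas \cite{ACC} showed how to decide this from a sample. Picado \& Oliveira \cite{PO} extended the method to almost independent samples and discussed two kinds of noise. When the points are scattered around $\M$, the amplitude of the noise has to be known, which they single out as a serious obstacle to applications. When the sample is mixed with uniform clutter, they ask the proportion of clutter to vanish polynomially, and the remaining points must lie exactly on $\M$.

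The estimation of $\M$ has been studied under similar restrictions. Genovese, Perone-Pacifico, Verdinelli \& Wasserman \cite{GPVW} treat clutter and known Gaussian noise separately. Fefferman, Ivanov, Lassas \& Narayanan \cite{FILN} allow large Gaussian noise for manifolds lying on the boundary of their convex hull. Choi \cite{Choi} estimates the dimension under Gaussian noise of unknown variance, using replicated observations. For unknown noise laws, Delaigle \& Hall \cite{DH} consider symmetric errors on the line, and Gassiat, Le Corff \& Leh\'ericy \cite{GLL} prove identifiability when the noise splits into two independent blocks of coordinates. The work closest to ours is that of Capitao-Miniconi, Gassiat \& Leh\'ericy \cite{CGL}. In the model of \cite{GLL}, they estimate compact supports, not necessarily smooth, at the rate $1/\log n$ up to powers of $\log\log n$.

We allow both kinds of noise at once, and assume only that their laws are isotropic. The additive noise may exceed the size of $\M$, may have no moments, and its characteristic function may vanish. The clutter may be almost all of the sample. For manifolds in general position with a regular density, both defined in Section \ref{back}, we show that the interior can still be detected (Theorem \ref{test}) and that the manifold can be recovered (Theorem \ref{rates}). In the worst case the rate is the one for known Gaussian noise without clutter. It becomes polynomial, with no change in the estimator, for noise such as the uniform law on a ball of unknown radius. Our model does not contain those of \cite{ACC,PO}: we need the additive noise to be independent and isotropic, and the centre of the clutter to be known. We make no claim of computational efficiency.

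All the upper bounds come from a stability theorem for blind deconvolution (Theorem \ref{stab}). Some of the tools are borrowed. Removing an unknown filter by a cross relation is an idea of Xu, Liu, Tong \& Kailath \cite{Xu}. Minimum contrast on characteristic functions, followed by polynomial extrapolation, is the scheme of \cite{GLL,CGL}. Our test functions are a variant of Gaussian beams (Ralston \cite{Ral}). The obstruction they remove, a Fourier transform vanishing on whole spheres, is the one met in the Pompeiu problem (Berenstein \cite{Ber}). The lower bounds use moment matching, as in Wu \& Yang \cite{WY}.

\section{Background}\label{back}

Throughout, $d\geq2$. A \emph{manifold} is a compact $C^2$ submanifold $\M$ of $\R^d$, not necessarily connected, which either has dimension $k\in\{1,\dots,d-1\}$ and no boundary, or has dimension $k=d$ and a $C^2$ boundary. We write $\Sigma=\partial\M$ for its topological boundary, which has dimension $m=\min(k,d-1)$. Thus
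$$\mathring\M=\emptyset\iff k<d\iff\Sigma=\M .$$
The tangent space of $\Sigma$ at $y$ is $V_y$, the orthogonal projection onto it is $\Pi_y$, and $\nn(y)$ is the outer unit normal when $k=d$. The Hausdorff distance is $d_H$, the Hausdorff measures are $\HH^k$, and $\sigma$ is the uniform probability on the unit sphere. The reach of $\Sigma$ is the largest $r$ such that every point at distance less than $r$ from $\Sigma$ has a unique nearest point in $\Sigma$.

\begin{defi}
A probability $\mu=f\,\HH^k|_\M$ is regular if $f$ is positive on $\M$ and is the restriction of a bounded Lipschitz function on $\R^d$, whose gradient is also Lipschitz when $k=d$.
\end{defi}

\begin{defi}
A line is a simple normal of $\Sigma$ if it meets $\Sigma$ orthogonally at exactly one point. Other intersections are allowed. We say that $\M$ is in general position if $\Sigma$ has a simple normal that avoids the origin, and $\sigma\{\theta:r\theta\in\Sigma\}<1/2$ for every $r\geq0$.
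\end{defi}

The next result shows that this is a mild requirement.

\begin{prop}\label{gen}
\begin{enumerate}
\item If $k\leq d-2$ and $0\notin\M$, then $\M$ is in general position.
\item If $k\geq d-1$ and $x\in\Sigma$, an arbitrarily $C^2$-small deformation near $x$ gives $\Sigma$ a simple normal, arbitrarily close to the normal line at $x$.
\item If $\Sigma$ has a simple normal, then almost every translate of $\M$ is in general position.
\end{enumerate}
\end{prop}

\begin{proof}
1. Let $x\in\M$ be farthest from the origin. The normal space at $x$ contains a unit vector $e\perp x$. The line $x+\R e$ is tangent to the sphere of radius $|x|$, so it avoids $0$ and meets $\M$ only at $x$. The second condition holds because $\HH^{d-1}(\M)=0$ and $0\notin\M$.

2. The lines normal to $\Sigma$ form a $C^1$ image of $\Sigma$ in the $(2d-2)$-dimensional manifold of lines, hence a null set. Take a line $\ell$ outside this set and close to the normal at $x$. Take a rigid motion close to the identity that carries this normal to $\ell$, and apply it near $x$ through a fixed cutoff with small support. The deformed piece is a graph of small slope, so $\ell$ meets it only once, and orthogonally. Elsewhere $\ell$ is not normal to $\Sigma$.

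3. Distinct spheres meet in an $\HH^{d-1}$-null set, so only countably many spheres meet $\Sigma$ in positive measure. It suffices to place the origin off their centres, off $\Sigma$ and off the simple normal.
\end{proof}

Uniform statements need a quantitative version of these conditions.

\begin{defi}
For $L\geq2$, let $\CC(L)$ be the set of regular laws, of any dimension $k$, such that:
\begin{itemize}
\item[(A1)] $\M\subset B(0,L)$ and $\Sigma$ has reach at least $1/L$;
\item[(A2)] $f\geq1/L$ on $\M$, and the bound on $f$ and the Lipschitz constants above are at most $L$;
\item[(A3)] for some $x_*\in\Sigma$ and some unit vector $e_*\perp V_{x_*}$, the line $\ell=x_*+\R e_*$ satisfies $d(0,\ell)\geq1/L$ and
$$d(y,\ell)+|\Pi_ye_*|\geq|y-x_*|/L\qquad\text{for all }y\in\Sigma;$$
\item[(A4)] $\sigma\{\theta:d(r\theta,\Sigma)<1/L\}<1/2$ for every $r\geq0$.
\end{itemize}
\end{defi}

These classes increase with $L$, and every regular law whose support is in general position belongs to one of them. For (A3), note that $d(y,\ell)\geq|y-x_*|/2$ near $x_*$, and use compactness elsewhere. If (A4) failed for every $L$, at radii $r_L$, a limit point $r$ of these radii would satisfy $\sigma\{\theta:r\theta\in\Sigma\}\geq1/2$.

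\medskip
\textbf{Note:} The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $d$ and $L$, unless a subscript shows a further dependence. We write $\hat\mu(\xi)=\int e^{i\xi\cdot y}d\mu(y)$, and likewise for functions.
\medskip

We use the standard local consequences of (A1) (see Federer \cite{Fed} and \cite[Section 3.2]{FILN}). There is a constant $r_0$ such that, inside $B(p,r_0)$ with $p\in\Sigma$, the set $\Sigma$ is a graph
\begin{equation}\label{chart}
y=p+u+\Phi(u),\qquad u\in V_p,\quad\Phi(u)\perp V_p,\quad\Phi(0)=0,\quad D\Phi(0)=0,\quad\|D^2\Phi\|\leq C.
\end{equation}
If $k=d$, then $\M$ fills one side of this graph and $\nn$ is $C$-Lipschitz. Also $\HH^m(\Sigma\cap B(x,r))\leq Cr^m$ for all $x$ and $r$.

Finally, we recall two results on holomorphic functions. The first is the two-constants theorem \cite{Ran} for a half-disc, whose arc has harmonic measure $\frac4\pi\arctan(\tau/T)$ at the point considered. The second is the Logvinenko--Sereda theorem (see Kovrijkine \cite{Kov}).

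\begin{teo}\label{two}
Let $X$ be holomorphic near a closed half-disc of radius $T$, with $|X|\leq1$ on the half-disc and $|X|\leq\varepsilon\leq1$ on its diameter. At the point of the axis of symmetry at distance $\tau<T/2$ from the centre, $|X|\leq\varepsilon^{1-2\tau/T}$.
\end{teo}

\begin{teo}\label{LS}
Let $E\subset\R$ meet every interval of length $a$ in measure at least $\gamma>0$. If $F$ is entire, of exponential type at most $b$ and bounded on $\R$, then $\sup_\R|F|\leq C_{a,b,\gamma}\sup_E|F|$.
\end{teo}

\section{Interior Detection}

Call a law \emph{isotropic} if it is invariant under the orthogonal group. The observations will follow
\begin{equation}\label{model}
P=w\,\mu*\nu+(1-w)\,Q,\qquad0<w\leq1,
\end{equation}
where $\mu$ is regular and the noise $\nu$ and the clutter $Q$ are isotropic. All four components are unknown. Some geometric condition cannot be avoided.

\begin{ex}
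Let $\mu_1$ be uniform on a circle and $\mu_2$ uniform on a ring, both centred at $0$, as in the simulations of \cite{PO}. Each may serve as the noise of the other, and $\mu_1*\mu_2=\mu_2*\mu_1$. So the interior cannot be detected, even if both signals are translated by the same vector. Here there is no simple normal. Similarly, a component of $\M$ that is a uniformly weighted sphere centred at $0$ can be absorbed into $Q$.
\end{ex}

\subsection{Identification}

\begin{teo}\label{ident}
In model \eqref{model}, restricted to regular laws $\mu$ whose support is in general position, $P$ determines $\M$. If $\mathring\M=\emptyset$, then $P$ also determines $\mu$, $\nu$, $w$ and $(1-w)Q$.
\end{teo}

We first eliminate the noise. Let $e_1$ be the first coordinate vector, and put $\psi^\circ(\xi)=\psi(\xi)-\psi(|\xi|e_1)$ for any function $\psi$. Writing $\hat\nu(t)$ for the value of $\hat\nu$ on the sphere of radius $t$, we have
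\begin{equation}\label{circ}
\hat P^\circ(\xi)=w\,\hat\nu(|\xi|)\,\hat\mu^\circ(\xi).
\end{equation}
For $\mu_1,\mu_2\in\CC(L)$, unit vectors $\theta,\theta'$ and $t\geq0$, define
$$D_{\theta\theta'}(t)=\hat\mu_1^\circ(t\theta)\hat\mu_2^\circ(t\theta')-\hat\mu_1^\circ(t\theta')\hat\mu_2^\circ(t\theta).$$
This is the Fourier transform of a real signed measure on $[-2L,2L]$ with total variation at most $8$, so it extends to an entire function of $t$. Objects attached to $\mu_i$ will carry the index $i$.

\begin{teo}\label{stab}
Let $N=2d+3$. There are constants $T_0$ and $C$ with the following property. If $\mu_1,\mu_2\in\CC(L)$, $T\geq T_0$ and
\begin{equation}\label{hyp}
|D_{\theta\theta'}(t)|\leq T^{-N}\qquad\text{for all }t\in[T,9T]\text{ and all }\theta,\theta',
\end{equation}
then $k_1=k_2$ and $d_H(\Sigma_1,\Sigma_2)\leq CT^{-2}$. If moreover $\M_1=\M_2$ has empty interior, then $|f_1-f_2|\leq C/T$ on this set.
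\end{teo}

Both proofs are given after five lemmas. Condition \eqref{hyp} says that $\hat\mu_2^\circ$ is nearly a multiple of $\hat\mu_1^\circ$ on each sphere. An oscillating factor would move mass over a long distance, so the main task is to show that the factor varies slowly with the radius. We do this by continuing it to complex radii. A beam along the simple normal controls it near the real axis, and a beam through an outermost point controls it away from the axis.

Fix a smooth radial probability density $a$ on $\R^{d-1}$, supported in the unit ball, with $\hat a\geq0$. A convolution square will do. Let $K\geq1$, to be chosen later, let $T\geq4K^2$, and put $\rho=T^{-1/2}$ and $\Lambda=K/\rho$. Given $x_0\in B(0,L)$ and a unit vector $e$, write $y=x_0+y'+se$ with $y'\perp e$. The \emph{beam} at $(x_0,e)$, whose axis is $\ell=x_0+\R e$, is
$$B_z(y)=\int_{e^\perp}a(\eta)\exp\Big(i\Lambda\eta\cdot y'+isz\sqrt{1-\Lambda^2|\eta|^2/z^2}\Big)d\eta=:e^{izs}A_z(y).$$
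Its \emph{response} is $b(z)=\int B_z\,d\mu$. Both are holomorphic in $|z|>\Lambda$. From now on $T\leq|z|\leq10T$.

The function $z\sqrt{1-\Lambda^2|\eta|^2/z^2}-z$ is $O(K^2)$, together with each of its derivatives in $\eta$. Integrating by parts in $\eta$, we get, for $|s|\leq3L$ and $j+|\gamma|\leq2$,
\begin{equation}\label{A}
|\partial_s^j\partial_{y'}^\gamma A_z|\leq C_K\Lambda^{|\gamma|}(1+\Lambda|y'|)^{-2N},\qquad A_z|_{s=0}=\hat a(\Lambda y').
\end{equation}
For real $z=t>0$, the vectors $\zeta=\Lambda\eta+\sqrt{t^2-\Lambda^2|\eta|^2}\,e$ have norm $t$. If $d(0,\ell)\geq c$, then \eqref{A} gives $B_t(0)=O_K(T^{-N})$, and therefore
\begin{equation}\label{avg}
b(t)=\int a(\eta)e^{-i\zeta\cdot x_0}\hat\mu^\circ(\zeta)\,d\eta+O_K(T^{-N}).
\end{equation}
Thus a beam that avoids the origin does not see the clutter.

\begin{lema}\label{surf}
Let $\Sigma$ satisfy (A1), and let $h$ be a function on $\Sigma$ with supremum norm and Lipschitz constant $O(1)$. Put $I(h)=\int_\Sigma B_zh\,d\HH^m$ and $E_h=\sup_{\operatorname{supp}h}e^{-s\im z}$. For large $T$:
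\begin{enumerate}
\item $|I(h)|\leq C_K\rho^mE_h$;
\item if $d(y,\ell)+|\Pi_ye|\geq\gamma>0$ on $\operatorname{supp}h$, then $|I(h)|\leq C_{K,\gamma}\rho^{m+1}E_h$.
\end{enumerate}
\end{lema}

\begin{proof}
Take a smooth partition of unity $(\psi_j)$ of $\R^d$ made of lattice translates at scale $\rho$, with supports of diameter at most $\rho$ and derivatives of order $i$ bounded by $C\rho^{-i}$. For each $j$ such that $\operatorname{supp}\psi_j$ meets $\operatorname{supp}h$, pick $p_j$ in the intersection and set $\omega_j=(1+|p_j'|/\rho)^{-2N}$. Summing over the $O(1/\rho)$ layers of thickness $\rho$ in the variable $s$, and using \eqref{A}, we have
\begin{equation}\label{triv}
\sum_j\omega_j\leq C/\rho,\qquad|I(\psi_jh)|\leq C_K\rho^m\omega_jE_h.
\end{equation}

Suppose that $v=\Pi_{p_j}e$ has norm at least $\gamma'>0$. In the chart \eqref{chart} at $p_j$,
$$I(\psi_jh)=\int e^{iz(s(p_j)+v\cdot u)}F(u)\tilde h(u)\,du,\qquad F=e^{ize\cdot\Phi}A_z\psi_j,$$
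where $\tilde h$, the product of $h$ and the Jacobian, is Lipschitz. For $|u|\leq\rho$, the derivatives of order $i\leq2$ of $ze\cdot\Phi$ are $O(\rho^{-i})$. Hence those of $F$ are $O_K(\rho^{-i}\omega_j)$, and the exponential in the integral is $O(E_h)$ on the support of $F\tilde h$. Integrate by parts in the direction of $v$, and then once more in the term where the derivative fell on $F$. This gives
$$|I(\psi_jh)|\leq C_{K,\gamma'}\big(T^{-1}+T^{-2}\rho^{-2}\big)\rho^m\omega_jE_h\leq C_{K,\gamma'}\rho^{m+2}\omega_jE_h.$$
By \eqref{triv}, all such indices together contribute $O_{K,\gamma'}(\rho^{m+1}E_h)$.

For part 2, take $\gamma'=\gamma/2$. The $O(\rho^{-d})$ remaining indices have $|p_j'|\geq\gamma/2$, so their weights add up to $O_\gamma(\rho^{2N-d})$.

For part 1, take $\gamma'=1/4$, and cover $\Sigma$ by $O(1)$ balls of a small constant radius. If two of the remaining points $p_i,p_j$ lie in one ball, then by \eqref{chart}
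$$|e\cdot(p_i-p_j)|\leq\tfrac14|p_i-p_j|+C|p_i-p_j|^2\leq\tfrac12|p_i-p_j|.$$
So $|p_i'-p_j'|\geq|p_i-p_j|/2$. Each cube of side $\rho$ in $e^\perp$ thus contains $O(1)$ of the remaining $p_j'$, and their weights add up to $O(1)$.
\end{proof}

The natural size of a response is $W=T^{m/2-k}$. Note that $T^{-(d+1)/2}\leq W\leq1$.

\begin{lema}\label{beam}
There are constants $K$ and $\tau\geq1$ such that the following holds for $\mu\in\CC(L)$ and large $T$.
\begin{enumerate}
\item For every beam, $|b(z)|\leq CW\sup_\M e^{-s\im z}$.
\item For the beam at $(x_*,e_*)$ given by (A3), $|b(z)|\geq cW$ when $|\im z|\leq\tau$.
\item If $x_0\in\Sigma$, $e\perp V_{x_0}$, $|\im z|\geq\tau$ and $s\im z\geq|\im z|\,|y-x_0|^2/(4L)$ on $\M$, then $|b(z)|\geq cW$.
\end{enumerate}
\end{lema}

\begin{proof}
If $k<d$, then $b=I(f)$. If $k=d$, two integrations by parts in $s$ give
$$b=\frac{I((e\cdot\nn)f)}{iz}+\frac1{z^2}\int_\Sigma e^{izs}\partial_s(A_zf)\,e\cdot\nn\,d\HH^m-\frac1{z^2}\int_\M e^{izs}\partial_s^2(A_zf)\,dy.$$
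By \eqref{A} and the first bound in \eqref{triv}, the last two terms are at most
$$C_KT^{-2}\rho^{m-1}\sup_\M e^{-s\im z}=C_K\,\rho\,W\sup_\M e^{-s\im z}.$$
Part 1 now follows from Lemma \ref{surf}. For parts 2 and 3 it suffices to prove $|I(h)|\geq c\rho^m$, where $h=f$ or $h=\pm(e\cdot\nn)f$, with the sign chosen so that $h(x_0)=f(x_0)$.

Using a cutoff, write $h=h_0+h_1$, with $h_0$ supported in $B(x_0,r_0/2)$ and $h_1=0$ on $B(x_0,r_0/4)$. In the chart at $x_0$, put $u=v/\Lambda$, so that
$$\Lambda^mI(h_0)=\int_{V_{x_0}}e^{izs}A_z\tilde h_0\,dv.$$
Outside the chart we set $\tilde h_0=0$ and $s=0$. Inside it, $|s|\leq C|v|^2/\Lambda^2\leq C|v|/\Lambda$, and $\Lambda y'-v$ is orthogonal to $V_{x_0}$, with norm at most $C|v|^2/\Lambda$. So \eqref{A} yields
$$|A_z\tilde h_0-f(x_0)\hat a(v)|\leq C_K\,\rho\,(1+|v|)^{-d}.$$
In both parts $|e^{izs}|\leq e^{\tau|s|}$. Since $|zs|\leq C|v|^2/K^2$, we also have
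$$|e^{izs}-1|\leq CK^{-2}|v|^2(1+C_\tau\rho|v|).$$
Consequently
$$\Lambda^mI(h_0)=f(x_0)\int_{V_{x_0}}\hat a\,dv+O(K^{-2})+O_{K,\tau}(\rho).$$
The first term is bounded below by a positive constant. Fix $K$ so that the second is at most a quarter of this constant. Then $|I(h_0)|\geq c\rho^m$, with $c$ independent of $\tau$, once $T$ is large in terms of $\tau$.

In part 3, Lemma \ref{surf}(1) gives $|I(h_1)|\leq C\rho^me^{-\tau r_0^2/(64L)}$, and we fix $\tau$ to make this at most $c\rho^m/2$. In part 2, (A3) and Lemma \ref{surf}(2) give $|I(h_1)|\leq Ce^{2L\tau}\rho^{m+1}$, which is negligible for large $T$.
\end{proof}

The constants $K$ and $\tau$ are now fixed. To use part 3, we need an outermost point whose normal avoids the origin.

\begin{lema}\label{outer}
For $\mu_1,\mu_2\in\CC(L)$ there are $x_0\in\Sigma_1\cup\Sigma_2$ and a unit vector $e$ such that $d(0,x_0+\R e)\geq c$ and $(y-x_0)\cdot e\geq|y-x_0|^2/(4L)$ for all $y\in\M_1\cup\M_2$.
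\end{lema}

\begin{proof}
Put $R=\max|y|$ and, for unit vectors $\theta$, $F(\theta)=\max(|y|^2+2L\theta\cdot y)$, both maxima being over $\M_1\cup\M_2$. The largest value of $F$ is $R^2+2LR$. By (A4), some point $R\theta_0$ is at distance at least $1/L$ from $\Sigma_1\cup\Sigma_2$. It is not interior to either manifold, so it is equally far from $\M_1\cup\M_2$. On this set we then have
$$L^{-2}\leq|y-R\theta_0|^2\leq2L(R-\theta_0\cdot y),$$
whence $F(\theta_0)\leq R^2+2LR-L^{-2}$.

As $F$ is Lipschitz, it has a derivative of modulus at least $1/(\pi L^2)$ along some great circle, at some point $\theta$. Let $x_0$ attain the maximum defining $F(\theta)$. That derivative equals $2L\dot\theta\cdot x_0$, so the component of $x_0$ orthogonal to $\theta$ has norm at least $1/(2\pi L^3)$. The line through $-L\theta$ and $x_0$ is therefore at distance at least $1/(4\pi L^3)$ from $0$.

Finally, $x_0$ is a farthest point of $\M_1\cup\M_2$ from $-L\theta$, at distance at most $2L$. Expanding $|y+L\theta|^2\leq|x_0+L\theta|^2$ gives the stated inequality, with $e$ pointing from $x_0$ to $-L\theta$.
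\end{proof}

\begin{lema}\label{symbol}
Assume \eqref{hyp}, with $T$ large. There is a smooth complex function $G$ on $[3,7]$, with $|G|\geq c$ and $|G^{(j)}|\leq C_j$ for all $j\geq0$, such that
\begin{equation}\label{G}
\frac{\hat\mu_2^\circ(T\xi)}{W_2}-G(|\xi|)\frac{\hat\mu_1^\circ(T\xi)}{W_1}=O\big(T^{-(d+1)/2}\big),\qquad3\leq|\xi|\leq7.
\end{equation}
\end{lema}

\begin{proof}
Exchanging the indices replaces $G$ by $1/G$, so we may assume that the point $x_0$ of Lemma \ref{outer} lies in $\Sigma_1$. The inequality in that lemma forces $e$ to be normal to $\Sigma_1$ there. Let $b_i^\pm$ be the responses of $\mu_i$ to the beams at $(x_0,\pm e)$. Let $b_i^0$ be its response to the beam given by (A3) for $\mu_1$.

Cut the rectangle $\mathcal R=\{2T\leq\operatorname{Re}z\leq8T,\ |\im z|\leq T\}$ along the lines $\im z=\pm\tau$. On the lower, middle and upper pieces, define respectively
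$$g^\star=\frac{b_2^\star/W_2}{b_1^\star/W_1},\qquad\star=-,0,+.$$
By Lemma \ref{beam}, each function is holomorphic near its closed piece and bounded by $C$ on it.

We show that they nearly agree on the cuts. Let
$$X^\pm=\frac{b_1^0b_2^\pm-b_2^0b_1^\pm}{W_1W_2},\qquad\varepsilon=T^{-d-2}.$$
The axes avoid the origin, so \eqref{avg} and \eqref{hyp} give $|X^\pm|\leq CT^{-N+d+1}=C\varepsilon$ on $[T,9T]$. By Lemma \ref{beam}(1), $|e^{\pm2iLz}X^\pm(z)|\leq C$ when $\pm\im z\geq0$. Apply Theorem \ref{two} on the half-discs of radius $T$ centred at $t\in[2T,8T]$. We obtain
$$|X^\pm(t\pm i\tau)|\leq C\varepsilon^{1-2\tau/T}\leq C\varepsilon.$$
Hence $|g^\pm-g^0|\leq C\varepsilon$ on the cuts.

Let $g$ be the piecewise function on $\partial\mathcal R$, and set
$$G(u)=\frac1{2\pi i}\int_{\partial\mathcal R}\frac{g(z)}{z-Tu}\,dz,\qquad3\leq u\leq7.$$
The contour has length $16T$ and stays at distance at least $T$ from $Tu$, so $|G^{(j)}|\leq C_j$. Adding the Cauchy formulas of the three pieces, we see that $g^0(Tu)-G(u)$ is the Cauchy integral of the jumps along the two cuts. It is therefore $O(\varepsilon\log T)$.

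For $t=T|\xi|$, \eqref{avg} and \eqref{hyp} also give $b_1^0(t)\hat\mu_2^\circ(T\xi)-b_2^0(t)\hat\mu_1^\circ(T\xi)=O(T^{-N})$. Divide by $W_2b_1^0(t)$ and replace $g^0(t)$ by $G(|\xi|)$. This proves \eqref{G}, since the error is $O(\varepsilon\log T/W_1)=O(T^{-(d+3)/2}\log T)$.

It remains to bound $G$ from below. Let $b_i$ now be the responses to the beam given by (A3) for $\mu_2$. Averaging \eqref{G} as in \eqref{avg}, we find
$$b_2(t)/W_2-G(t/T)\,b_1(t)/W_1=O\big(T^{-(d+1)/2}\big).$$
As $|b_2(t)|\geq cW_2$ and $|b_1(t)|\leq CW_1$, we conclude that $|G|\geq c$.
\end{proof}

We now return from frequencies to positions. Call $\chi$ a \emph{filter} if it is smooth, supported in $\{3\leq|\xi|\leq7\}$, and has derivatives of each order $j\geq0$ bounded by constants $C_j$. Define
$$U[\chi](x)=T^k\int\chi(\xi)e^{-iT\xi\cdot x}\hat\mu(T\xi)\,d\xi=T^k\int\hat\chi(T(y-x))\,d\mu(y).$$

\begin{lema}\label{local}
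Let $\mu\in\CC(L)$ and let $\chi$ be a filter.
\begin{enumerate}
\item For every $x$, $|U[\chi](x)|\leq C(1+Td(x,\Sigma))^{-1}+C/T$.
\item For $p\in\Sigma$ and $|v|\leq S$, $U[\chi](p+v/T)=(2\pi)^mf(p)Z_p[\chi](v)+O_S(1/T)$, where
$$Z_p[\chi](v)=\begin{cases}\displaystyle\int_{V_p^\perp}\chi(\xi)e^{-i\xi\cdot v}d\xi&\text{if }k<d,\\[3mm]\displaystyle\int_\R\chi(t\nn(p))\,e^{-it\nn(p)\cdot v}\frac{dt}{it}&\text{if }k=d.\end{cases}$$
\end{enumerate}
\end{lema}

\begin{proof}
The function $\hat\chi$ and its gradient decay faster than any power, and $\int\hat\chi=0$.

1. If $k<d$, sum over dyadic annuli around $x$, using $\HH^m(\Sigma\cap B(x,r))\leq Cr^m$. If $k=d$ and $x\notin\M$, only the region $|y-x|\geq d(x,\Sigma)$ contributes. If $k=d$ and $x\in\M$, the integral differs from $T^d\int_{\R^d}\hat\chi(T(y-x))f(y)dy$ by a contribution from that same region. This last integral is $O(1/T)$, because $f$ is Lipschitz.

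2. The complement of $B(p,r_0/2)$ contributes $O_S(1/T)$. Near $p$, use the variable $u=T(y-p)$. By \eqref{chart}, $\Sigma$ becomes a graph over $V_p$ of height $O(|u|^2/T)$ and slope $O(|u|/T)$, while $f=f(p)+O(|u|/T)$. Up to $O_S(1/T)$, we thus obtain $f(p)\int\hat\chi(u-v)\,du$. The integral is over $V_p$ if $k<d$, and over the half-space $u\cdot\nn(p)\leq0$ if $k=d$. Fourier inversion gives the two formulas.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
We write $G\chi$ for $G(|\xi|)\chi(\xi)$. If $\chi$ is a filter, so are $G\chi$ and $\chi/G$. By \eqref{G}, the function $\hat\mu_2(T\xi)/W_2-G(|\xi|)\hat\mu_1(T\xi)/W_1$ is within $O(T^{-(d+1)/2})$ of a radial function $H(|\xi|)$. Hence
$$T^{-m_2/2}U_2[\chi](x)-T^{-m_1/2}U_1[G\chi](x)=\int\chi(\xi)e^{-iT\xi\cdot x}H(|\xi|)\,d\xi+O\big(T^{-(d+1)/2}\big).$$
The integral does not change when $\chi$ and $x$ are rotated together. By (A4), some rotation takes $x$ to a point at distance at least $1/L$ from both $\Sigma_1$ and $\Sigma_2$. Applying Lemma \ref{local}(1) at that point, we get, for all $x$ and all filters,
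\begin{equation}\label{UU}
T^{-m_2/2}U_2[\chi](x)-T^{-m_1/2}U_1[G\chi](x)=O\big(T^{-1-\min(m_1,m_2)/2}\big).
\end{equation}
This relation is symmetric in the two laws, with $1/G$ in place of $G$.

Fix a nonzero radial filter $\chi_0\geq0$, and let $p\in\Sigma_2$. Take $\chi=\chi_0$ if $k_2<d$, and $\chi=i\chi_0\,\xi\cdot\nn_2(p)$ if $k_2=d$. Lemma \ref{local}(2) gives $|U_2[\chi](p)|\geq c$. As $U_1[G\chi]$ is bounded, \eqref{UU} excludes $m_2<m_1$ for large $T$. By symmetry $m_1=m_2$, and \eqref{UU} becomes
\begin{equation}\label{U}
U_2[\chi]=U_1[G\chi]+O(1/T).
\end{equation}
With the same filter, \eqref{U} and Lemma \ref{local}(1) show that $d(p,\Sigma_1)\leq S/T$ for a constant $S$. Let $q\in\Sigma_1$ be nearest to $p$, and put $v=T(p-q)$. Then $|v|\leq S$, and $v$ is normal to $\Sigma_1$ at $q$.

Below, $Z_p$ refers to $\mu_2$, while $Z_q$ and $V_q$ refer to $\mu_1$. Let $\chi$ be an odd filter if $k_2<d$, and an even filter if $k_2=d$. Then $\chi/G$ has the same parity, so $Z_p[\chi/G](0)=0$. From \eqref{U} and Lemma \ref{local}(2),
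\begin{equation}\label{Z}
Z_q[\chi](v)=O(1/T).
\end{equation}
Suppose that $k_1=d$ and $k_2=d-1$. The odd filter $\chi=\chi_0\,(\xi\cdot\nn_1(q))\cos(\xi\cdot v)$ gives
$$|Z_q[\chi](v)|=\int_{V_q^\perp}\chi_0\cos^2(\xi\cdot v)\,d\xi\geq c,$$
which contradicts \eqref{Z}. By symmetry, $k_1=k_2=:k$.

If $v\neq0$, take $\chi=\chi_0\sin(\xi\cdot v)/|v|$ when $k<d$, and multiply it by $\xi\cdot\nn_1(q)$ when $k=d$. These are filters of the required parity, uniformly in $0<|v|\leq S$. In both cases
$$|Z_q[\chi](v)|=\frac1{|v|}\int_{V_q^\perp}\chi_0\sin^2(\xi\cdot v)\,d\xi\geq c|v|.$$
So $|v|\leq C/T$, that is, $d(p,\Sigma_1)\leq CT^{-2}$. Symmetry gives the bound on $d_H$.

Finally, let $\M_1=\M_2$ and $k<d$. Apply \eqref{U} with $\chi_0$ at a point $p$ of this set. We get $f_2(p)=\kappa f_1(p)+O(1/T)$, where $\kappa=\int_{V_p^\perp}G\chi_0\big/\int_{V_p^\perp}\chi_0$ does not depend on $p$. Integrating over the manifold, whose volume is at most $L$, gives $\kappa=1+O(1/T)$.
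\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
Take two representations of $P$, and $L$ such that $\mu_1,\mu_2\in\CC(L)$. By \eqref{circ}, $\hat\nu_1(t)D_{\theta\theta'}(t)=0$. So $D_{\theta\theta'}$ vanishes for small $t>0$, and then everywhere, by analyticity. Letting $T\to\infty$ in Theorem \ref{stab}, we obtain $k_1=k_2$ and $\Sigma_1=\Sigma_2$.

If $k=d$, the parity of $\mathbf 1_{\M_1}+\mathbf 1_{\M_2}$ is locally constant off the common boundary, is the same on both sides of it, and is even at infinity. Hence $\M_1=\M_2$.

If $k<d$, Theorem \ref{stab} gives $\mu_1=\mu_2$. By (A4) this law is not isotropic, so $t\mapsto\hat\mu_1^\circ(t\theta)$ has isolated zeros for some $\theta$. Then \eqref{circ} and continuity give $w_1\hat\nu_1=w_2\hat\nu_2$. The value at $0$ identifies $w$, and the rest follows.
\end{proof}

\subsection{Sampling with noise and clutter}

We keep one of the two inequalities in the dependence condition of \cite{PO}, in a form that needs no densities.

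\begin{defi}
The variables $Y_1,\dots,Y_n$ form an $\mathcal{AI}(\alpha_n)$ sample from $P$ if their joint law is at most $(1+\alpha_n)P^{\otimes n}$.
\end{defi}

Let $\NN(L)$ be the set of isotropic laws with $|\hat\nu|\geq1/2$ on $[0,1/L]$. Every isotropic law belongs to $\NN(L)$ for large $L$.

For an integer $J$, consider the grid of points $t\theta$, where $t\in\{j/J:0\leq j\leq J^2\}$ and $\theta$ runs over a $J^{-2}$-net of the unit sphere containing $e_1$. We choose the net so that the grid has $O(J^{2d})$ points. With $\varphi_n(\xi)=n^{-1}\sum_je^{i\xi\cdot Y_j}$, define the contrast
\begin{equation}\label{contrast}
\Delta(\mu')=\max_{t,\theta,\theta'}\big|\varphi_n^\circ(t\theta)\,\widehat{\mu'}^\circ(t\theta')-\varphi_n^\circ(t\theta')\,\widehat{\mu'}^\circ(t\theta)\big|,
\end{equation}
the maximum being over the grid. Let $\mu_n\in\CC(L)$ minimize $\Delta$ up to $1/n$. It can be chosen measurably, from a countable set of laws whose transforms on the grid are dense. Let $k_n$ be the dimension of its support and $\Sigma_n$ the boundary of its support. We decide that $\mathring\M=\emptyset$ when $k_n<d$. This procedure does not use $\nu$, $Q$, $w$ or $\alpha_n$, all of which may vary with $n$.

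\begin{teo}\label{test}
\begin{enumerate}
\item There is a constant $J$ such that, for every $\mathcal{AI}(\alpha_n)$ sample from \eqref{model} with $\mu\in\CC(L)$ and $\nu\in\NN(L)$,
$$\mathbb P(k_n\neq k)\leq C(1+\alpha_n)e^{-cnw^2}.$$
\item Let the sample be independent, and let $\nu=Q$ be standard Gaussian. Every test between two laws of $\CC(L)$ errs, under one of them, with probability at least $\frac14e^{-Cnw^2}$.
\end{enumerate}
\end{teo}

In particular, take independent samples and $L$ large enough for $\CC(L)$ to contain both types of manifold. Then the interior can be detected consistently, uniformly over the model, if and only if $nw^2\to\infty$.

The proof requires passing from low to high frequencies. Put
$$\Psi(\varepsilon)=\left(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right)^2.$$

\begin{lema}\label{extra}
There is a constant $\varepsilon_0$ with the following property. Let $\mu_1,\mu_2\in\CC(L)$, $\nu\in\NN(L)$ and $1/J\leq\varepsilon\leq\varepsilon_0$. If $|\hat\nu(t)D_{\theta\theta'}(t)|\leq\varepsilon$ on the grid, then $k_1=k_2$ and $d_H(\Sigma_1,\Sigma_2)\leq C\Psi(\varepsilon)$.
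\end{lema}

\begin{proof}
Let $F=D_{\theta\theta'}$, for arbitrary $\theta,\theta'$. The functions $\hat\mu_i$ are $L$-Lipschitz, and $F(-t)=\overline{F(t)}$, so $|F|\leq C\varepsilon$ on $[-1/L,1/L]$. The Taylor polynomial $F_j$ of degree $j-1$ at $0$ satisfies $|F-F_j|(t)\leq8(2L|t|)^j/j!$ on $\R$. By the extremal property of Chebyshev polynomials, $|F_j(t)|\leq(2Lt)^j\sup_{[-1/L,1/L]}|F_j|$ for $t\geq1/L$. Thus, for $T\geq1$,
$$\sup_{[T,9T]}|F|\leq C\varepsilon(18LT)^j+16\,\frac{(36LT)^j}{j!}.$$
Take $j=\lceil200LT\rceil$ and $T=c\log(1/\varepsilon)/\log\log(1/\varepsilon)$, with $c$ small. The right side is then at most $C\sqrt\varepsilon+16\cdot2^{-j}$. If $\varepsilon_0$ is small, this is less than $T^{-N}$, and $T\geq T_0$. Now apply Theorem \ref{stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
1. Let $\delta_n$ be the maximum of $|\varphi_n-\hat P|$ on the grid. Hoeffding's inequality under $P^{\otimes n}$ and a union bound give
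\begin{equation}\label{hoef}
\mathbb P(\delta_n>x)\leq CJ^{2d}(1+\alpha_n)e^{-nx^2/4}.
\end{equation}
Replacing $\varphi_n$ by $\hat P$ changes each term of \eqref{contrast} by at most $8\delta_n$. By \eqref{circ}, with $D$ built from $\mu$ and $\mu'$, we have on the grid
\begin{equation}\label{basic}
\Delta(\mu)\leq8\delta_n,\qquad w\,|\hat\nu(t)D_{\theta\theta'}(t)|\leq\Delta(\mu')+8\delta_n.
\end{equation}
For $\mu'=\mu_n$, the last bound is at most $16\delta_n+1/n$. Take $J=\lceil1/\varepsilon_0\rceil$. If $nw\geq2/\varepsilon_0$, Lemma \ref{extra} gives $k_n=k$ whenever $\delta_n\leq w\varepsilon_0/32$, and \eqref{hoef} concludes. Otherwise $nw^2<2/\varepsilon_0$, and the claim holds by enlarging $C$.

2. For $\mu\in\CC(L)$, the density of $\mu*\nu$ with respect to $\nu$ lies between $e^{-L|y|-L^2/2}$ and $e^{L|y|}$. So the two laws of one observation have $\chi^2$ divergence at most
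$$w^2\int e^{3L|y|+L^2/2}\,d\nu(y)=Cw^2.$$
The Kullback--Leibler divergence between the samples is then at most $Cnw^2$, and the Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy} gives the result.
\end{proof}

\section{Denoising}

We now recover the manifold itself. The error is measured by $d_H(\Sigma_n,\Sigma)$. When the interiors are empty, this is the Hausdorff distance between the manifolds. Faster rates will be available for the following noises.

\begin{defi}
For $\beta\geq0$, let $\NN_\beta(L)$ be the set of $\nu\in\NN(L)$ such that every interval $[t,t+L]$, $t\geq0$, contains an interval of length $1/L$ on which $|\hat\nu|\geq(1+t)^{-\beta}/L$.
\end{defi}

\begin{ex}
The definition allows $\hat\nu$ to have zeros. By the asymptotics of Bessel functions, the uniform law on a centred ball belongs to $\NN_{(d+1)/2}(L)$ for large $L$. The Laplace-type law with $\hat\nu(t)=(1+t^2)^{-\beta/2}$ belongs to $\NN_\beta(L)$ for large $L$.
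\end{ex}

\begin{teo}\label{rates}
Consider an $\mathcal{AI}(\alpha_n)$ sample from \eqref{model}, with $n\geq2$, $\mu\in\CC(L)$ and $\nu\in\NN(L)$. Take $J=n$, and put
$$\varepsilon_n=\frac1w\sqrt{\frac{\log(n(1+\alpha_n))}{n}}.$$
If $\varepsilon_n\leq c$, then with probability at least $1-n^{-2}$ we have $k_n=k$ and:
\begin{enumerate}
\item $d_H(\Sigma_n,\Sigma)\leq C\Psi(\varepsilon_n)$;
\item if $\nu\in\NN_\beta(L)$, then $d_H(\Sigma_n,\Sigma)\leq C_\beta\,\varepsilon_n^{2/(\beta+2d+3)}$.
\end{enumerate}
\end{teo}

For independent samples and fixed $w$, these rates are $(\log\log n/\log n)^2$ and $(\log n/n)^{1/(\beta+2d+3)}$. They also hold in expectation, since the loss is at most $2L$.

\begin{proof}
By \eqref{hoef} and \eqref{basic}, with probability at least $1-n^{-2}$ the pair $\mu,\mu_n$ satisfies $|\hat\nu D_{\theta\theta'}|\leq\varepsilon:=C\varepsilon_n$ on the grid. Here $1/n\leq\varepsilon\leq\varepsilon_0$. Lemma \ref{extra} gives $k_n=k$ and part 1.

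For part 2 we may assume that $\varepsilon$ is small in terms of $\beta$, as the loss is bounded. Let $T=c_\beta\varepsilon^{-1/(\beta+N)}$. Let $E$ be the union of the intervals provided by the definition of $\NN_\beta(L)$ for $t=0,L,2L,\dots$, together with their reflections. Every $t\in E\cap[0,10T]$ is within $1/n$ of a grid radius in the same interval. Therefore $|D_{\theta\theta'}|\leq C_\beta\varepsilon T^\beta$ on $E\cap[-10T,10T]$, for all $\theta,\theta'$.

Given $t_0\in[T,9T]$, apply Theorem \ref{LS} to
$$F(t)=D_{\theta\theta'}(t)\left(\frac{\sin(t-t_0)}{t-t_0}\right)^{N+1}.$$
For $|t|>10T$ we have $|F(t)|\leq8T^{-N-1}$. Hence
$$|D_{\theta\theta'}(t_0)|\leq C_\beta\varepsilon T^\beta+CT^{-N-1}\leq T^{-N},$$
if $c_\beta$ and then $\varepsilon$ are small. Theorem \ref{stab} completes the proof.
\end{proof}

The constant $L$ is the only input besides the data. For almost sure results it can be selected from the sample.

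\begin{algo}\label{alg}
\begin{enumerate}
\item Form the contrast \eqref{contrast} with $J=n$.
\item Find the least integer $L_n\geq2$ for which some $\mu_n\in\CC(L_n)$ has $\Delta(\mu_n)<n^{-1/L_n}$. If there is none, answer arbitrarily.
\item Return the support of $\mu_n$, with dimension $k_n$ and boundary $\Sigma_n$. Declare the interior empty exactly when $k_n<d$.
\end{enumerate}
\end{algo}

\begin{teo}
Fix a regular law $\mu$ with support in general position, any isotropic $\nu$ and $Q$, and any $w\in(0,1]$. Suppose that $Y_1,\dots,Y_n$ is an $\mathcal{AI}(\alpha_n)$ sample from \eqref{model} for each $n$, with $\log(1+\alpha_n)=O(n^{1-\gamma})$ for some $\gamma\in(0,1)$. Then, almost surely, Algorithm \ref{alg} gives $k_n=k$ for all large $n$, and
$$\limsup_n\left(\frac{\log n}{\log\log n}\right)^2d_H(\Sigma_n,\Sigma)<\infty.$$
\end{teo}

\begin{proof}
Choose an integer $L>2/\gamma$ with $\mu\in\CC(L)$ and $\nu\in\NN(L)$. By \eqref{hoef} and the Borel--Cantelli lemma, $8\delta_n<n^{-1/L}$ for all large $n$, almost surely. Then \eqref{basic} gives $L_n\leq L$. So $\mu_n\in\CC(L)$ and $\Delta(\mu_n)<n^{-1/L}$. By \eqref{basic} again, Lemma \ref{extra} applies with $\varepsilon=2n^{-1/L}/w$.
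\end{proof}

\subsection{Optimality of the rates}

The first rate in Theorem \ref{rates} cannot be improved, even when the noise, the clutter and the dimension are known. The exponent of the second is correct to first order as $\beta\to\infty$. We do not determine its exact value.

\begin{teo}
Let $1\leq k\leq d$ and let $L$ be large enough in terms of $d$. Consider an independent sample from \eqref{model}, with $\nu$, $Q$ and $w$ known. For large $n$ and every estimator $\tilde\Sigma$, the supremum of $\mathbb E\,d_H(\tilde\Sigma,\Sigma)$ over the $k$-dimensional laws in $\CC(L)$ is at least:
\begin{enumerate}
\item $c(\log\log n/\log n)^2$, if $\nu$ is standard Gaussian;
\item $c_\beta\,n^{-1/(\beta-d-1)}$, if $\hat\nu(t)=(1+t^2)^{-\beta/2}$ with $\beta>d+1$.
\end{enumerate}
\end{teo}

\begin{proof}
Known clutter can be added by the statistician, so we may take $w=1$.

Choose a smooth convex body in $\R^{m+1}\subset\R^d$ with a flat face containing $[-2,2]^m\times\{0\}$. Let $\M_0$ be its boundary in $\R^{m+1}$ if $k<d$, and the body itself if $k=d$. We arrange for a simple normal that avoids this cube. If $m\leq d-2$, take a line orthogonal to $\R^{m+1}$ through a point of $\M_0$ off the face. If $m=d-1$, apply Proposition \ref{gen}(2) at a point whose normal is parallel to the face. By Proposition \ref{gen}(3), a translate of $\M_0$ is in general position. We work with this translate, keeping the coordinates attached to the face.

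For a large integer $q$, put $\lambda=6q+8$ and
$$g(x)=\lambda^{-2}\sin(\lambda\arccos x_1)\prod_{j=1}^m(1-x_j^2)^3,\qquad x\in[-1,1]^m.$$
Extended by zero, $g$ is $C^2$, with $|\nabla g|\leq C/\lambda$ and $\|D^2g\|\leq C$. Define $\M_\pm$ by replacing the flat cube with the graph of $\pm g$. If $k<d$, let $\mu_\pm$ be the image of the uniform law on $\M_0$. If $k=d$, let $\mu_\pm$ be uniform on $\M_\pm$.

The deformations are $C^1$-small and have bounded second derivatives, so the reach stays bounded below \cite[Theorem 4.19]{Fed}. The densities are uniformly Lipschitz and bounded below. The deformed piece stays away from the simple normal, and points move by at most $\lambda^{-2}$. Hence $\mu_\pm\in\CC(L)$ for large $q$, with $L$ depending only on $d$. Since $\max|g|\geq c\lambda^{-2}$ and the slopes are small,
$$d_H(\Sigma_+,\Sigma_-)\geq cq^{-2}.$$

We claim that $\mu_+$ and $\mu_-$ have the same moments up to order $q$. For odd $l$ and $j+l\leq q+1$,
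$$\int_0^\pi\cos^j\vartheta\,\sin^{6l+1}\vartheta\,\sin^l(\lambda\vartheta)\,d\vartheta=0.$$
Indeed, the first two factors form a sine polynomial of degree less than $\lambda$, while the third is a combination of sines with frequencies at least $\lambda$. So $\int x^\gamma g^l\,dx=0$ for odd $l$ and $|\gamma|+l\leq q+1$. In particular, the two solids have equal volume when $k=d$. In all cases, the difference between two moments of order at most $q$ is a linear combination of these integrals, which proves the claim.

Let $p$ and $p_\pm$ be the densities of $\nu$ and $\mu_\pm*\nu$. By Le Cam's two-point method \cite[Chapter 2]{Tsy}, the risk is at least $cq^{-2}$ as soon as the two laws of the sample are within $1/2$ in total variation.

1. For Gaussian noise,
$$\int\frac{(p_+-p_-)^2}{p}=\iint e^{x\cdot x'}d(\mu_+-\mu_-)(x)\,d(\mu_+-\mu_-)(x')\leq4\sum_{j>q}\frac{L^{2j}}{j!}.$$
With $q=\lceil3\log n/\log\log n\rceil$, the right side is $n^{-3+o(1)}$. By the Cauchy--Schwarz inequality, $n\int|p_+-p_-|\to0$, as required.

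2. Let $r\geq1$ be the largest integer strictly below $\beta-d$. The density $p(y)$ is a multiple of $|y|^{(\beta-d)/2}K_{(\beta-d)/2}(|y|)$, where $K_{(\beta-d)/2}$ is the modified Bessel function. It is positive and of class $C^r$. At infinity it is asymptotic to a multiple of $|y|^{(\beta-d-1)/2}e^{-|y|}$, and its derivatives are at most of this order. Thus
$$|\partial^\gamma p(y-x)|\leq C_\beta\,p_-(y),\qquad|\gamma|\leq r,\quad x\in[-2L,2L]^d.$$
By Jackson's theorem \cite{BBL}, a function on $[-2L,2L]^d$ is approximated uniformly on $B(0,L)$, by a polynomial of degree $q$, within $C_rq^{-r}$ times its $C^r$ norm. Applying this to $x\mapsto p(y-x)$ and using the matched moments, we get $|p_+-p_-|\leq C_\beta q^{-r}p_-$. The $\chi^2$ divergence of one observation is then at most $C_\beta q^{-2r}$. Take $q$ to be the integer part of a large multiple of $n^{1/(2r)}$. The risk is at least $c_\beta n^{-1/r}$, and $r\geq\beta-d-1$.
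\end{proof}

\end{document}
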